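# The Scoring Rule That Makes SHELF Truthful

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frongillo et al. [2020] proposed SHELF, a competition in which each forecaster independently earns a point on each event with probability equal to her quadratic score, and the forecaster with the most points wins. SHELF needs only logarithmically many events, but it is not truthful. In this paper, we ask whether another scoring rule would make it so. In dominant strategies, none does. For Bayesian forecasters with known base rates and bounded, conditionally independent signals, exactly one does, up to affine transformations: the exponential loss of boosting, adapted to the base rate. With this rule, an honest forecaster secures her equilibrium probability of winning whatever her rivals do. Honesty is therefore the *only* equilibrium, for any number of forecasters and events and any differences in skill. The number of events needed to select the best forecaster under this loss remains logarithmic.

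## 1 Introduction

Awarding a prize for the highest average score invites misreporting [Lichtendahl and Winkler, 2007]. Forecasters with private signals exaggerate them [Ottaviani and Sørensen, 2006], strong forecasters hedge [Monroe et al., 2024], and large fields go to extremes [Frongillo et al., 2026]. The ELF mechanism of Witkowski et al. [2018, 2023] removes these incentives by raffling off one point per event. The price is $\Theta(n\log n)$ events for $n$ forecasters [Frongillo et al., 2021].

Frongillo et al. [2020] tried to avoid this price by giving every forecaster her own lottery. Their draft states that the resulting mechanism, SHELF, is truthful, but also notes that the argument overlooks the tiebreaker. Indeed, the value of a point depends on whether the rivals score too, and that depends on the outcome. Their later paper [Frongillo et al., 2021] reaches $O(\log n)$ events with multiplicative weights, at the cost of only approximate truthfulness.

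We keep SHELF and ask which scoring rule belongs in it. We use a standard model from forecast aggregation [e.g., Arieli et al., 2018], in which forecasters update a common prior on conditionally independent signals. The organizer knows each event's base rate and a bound on how extreme beliefs can be, and nothing else about the signals. Apart from the trivial case of two forecasters and one event, we show the following.

- No strictly proper rule makes SHELF truthful in dominant strategies (Theorem 10). Honesty is an equilibrium for all signal distributions if and only if the rule is an affine function of the exponential loss (Theorem 11).
- With this loss, every misreport by a rival *raises* an honest forecaster's probability of winning above its equilibrium value, even if the rivals coordinate their strategies (Theorem 12). Hence there is no other equilibrium, and no coalition gains by deviating (Corollary 14).
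- A forecaster who is best by a gap $\epsilon$ wins with probability $1-\delta$ after $O(\log(n/\delta)/\epsilon^2)$ events. This is optimal in $n$ and $\epsilon$ (Theorems 15 and 16).
- A softer tiebreaker keeps these guarantees, and adds approximate truthfulness for forecasters who do not fit the model (Theorem 17).

For binary events, the best exact guarantee we know of in the literature, even within this model, is ELF's, which needs exponentially more events. Other positive results concern the highest-score mechanism. Monroe et al. [2024] prove approximate truthfulness for two sufficiently uncertain forecasters. Srinivasan et al. [2025] obtain a truthful equilibrium for Gaussian-like signals when reports can be scored against the ground truth itself.

Our guarantee is Bayesian, whereas ELF's holds in dominant strategies. We also measure accuracy by the exponential loss, and our constant depends on the bound on beliefs. Section 3.2 shows that SHELF forces both this loss and the assumptions of the model.

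Several ingredients are borrowed. The exponential loss is a known proper loss [Friedman et al., 2000, Buja et al., 2005], and also arises from constant-product market makers [Frongillo et al., 2023]. Corollary 7 is a form of the fact that boosting's reweighting leaves the current predictor uninformative [Schapire and Singer, 1999]. Paying scores as lotteries is a standard device [Hossain and Okui, 2013]. The closest result in spirit is that of Bell and Cover [1980]: after a fair randomization of wealth, log-optimal investment is optimal in a two-player contest to end up richer.

## 2 Model and Definitions

There are $n\ge2$ forecasters and $m\ge1$ independent binary events $X=(X_1,\dots,X_m)$. Event $k$ has a known **base rate** $\pi_k=P(X_k=1)$. Beliefs and reports on it lie in a known closed interval $I_k\subset(0,1)$ with $\pi_k$ in its interior.

Forecaster $i$ sees a private signal about each event $k$, which we identify with her posterior belief $p_{i,k}$. Write

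$$w_k(p,1)=\frac{p}{\pi_k},\qquad w_k(p,0)=\frac{1-p}{1-\pi_k}.$$

By Bayes' rule, conditionally independent signals can be described as follows.

**Definition 1.** *An **environment** is a family of distributions $\mu_{i,k}$ on $I_k$ with mean $\pi_k$. Given $X=x$, the beliefs are independent, and $p_{i,k}$ has distribution $w_k(p,x_k)\,\mu_{i,k}(dp)$.*

Thus $p_{i,1},\dots,p_{i,m}$ are independent with marginals $\mu_{i,k}$. Given the vector $p_i$, the events are independent with probabilities $p_{i,k}$.

A **strategy** maps $p_i$ to a possibly random report vector $y_i$. The report on one event may depend on the beliefs about all of them. The strategy is **honest** if $y_i=p_i$ almost surely. A mechanism picks a winner from the reports and outcomes, without knowing the environment. A strategy profile is an **equilibrium** if nobody can raise her probability of winning by changing her own strategy.

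**Definition 2.** *A mechanism is **Bayesian truthful** if the honest profile is an equilibrium in every environment. It is **truthful in dominant strategies** if, for every $i$, every $p_i$ and all fixed reports of the others, reporting $p_i$ maximizes $i$'s probability of winning when the events are independent with probabilities $p_{i,k}$.*

**Definition 3.** *A scoring rule $R_k:I_k\times\{0,1\}\to[0,1]$ is **strictly proper** if, for each $p\in I_k$, the expected score $pR_k(y,1)+(1-p)R_k(y,0)$ is uniquely maximized at $y=p$.*

**Definition 4.** *With $\operatorname{logit}y=\ln\frac{y}{1-y}$, the **exponential loss** for event $k$ is*

$$\ell_k(y,x)=\exp\big((\pi_k-x)(\operatorname{logit}y-\operatorname{logit}\pi_k)\big).$$

For $\pi_k=\frac12$, the loss is $\sqrt{(1-y)/y}$ if the event occurs and $\sqrt{y/(1-y)}$ if it does not.

**Definition 5.** *The **accuracy** of forecaster $i$ is $a_i=1-\frac1m\sum_k\mathbb E\,\ell_k(p_{i,k},X_k)$. Forecaster $i^*$ is **best with gap** $\epsilon>0$ if $a_{i^*}\ge a_j+\epsilon$ for all $j\ne i^*$.*

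### 2.1 Useful facts

We drop the index $k$ when the event is clear. Let

$$h(p)=w(p,1)^{\pi}\,w(p,0)^{1-\pi}.$$

**Lemma 6.** *Let $p,y\in(0,1)$ and $\tau=\operatorname{logit}y-\operatorname{logit}p$. Then*

$$w(p,x)\,\ell(y,x)=h(p)\,e^{(\pi-x)\tau}\qquad\text{for }x=0,1. \tag{1}$$

*The expected loss $p\,\ell(y,1)+(1-p)\,\ell(y,0)$ is strictly decreasing for $y<p$ and strictly increasing for $y>p$. Its minimum is $h(p)\le1$.*

*Proof:* We have $\ell(p,x)=(w(p,1)/w(p,0))^{\pi-x}$ and $\ell(y,x)=\ell(p,x)e^{(\pi-x)\tau}$, which gives (1). The expected loss is therefore $h(p)\big(\pi e^{-(1-\pi)\tau}+(1-\pi)e^{\pi\tau}\big)$, whose derivative in $\tau$ has the sign of $\tau$. Finally, reporting $\pi$ always gives loss 1. □

Setting $y=p$ in (1) and integrating, we find that an honest forecaster does equally well on both outcomes.

**Corollary 7.** *For every outcome vector $x$,*

$$\mathbb E[\ell_k(p_{i,k},X_k)\mid X=x]=H_{i,k}:=\int h_k\,d\mu_{i,k}\in(0,1].$$

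The number $H_{i,k}$ is the coefficient of Chernoff [1952] for the two conditional distributions of the signal.

For $A:\{0,1\}^m\to[0,\infty)$, define the geometric mean

$$G(A)=\prod_x A(x)^{P(X=x)}.$$

It is monotone and multiplicative, satisfies $G(A)\le\mathbb E A(X)$, and can be computed one coordinate at a time in any order. We also need the following classical inequality.

**Lemma 8.** *$G(A+B)\ge G(A)+G(B)$. The inequality is strict if $A$ is a positive constant and $B$ is not constant.*

*Proof:* If $A+B$ vanishes somewhere, both sides are zero. Otherwise,

$$\frac{G(A)+G(B)}{G(A+B)}=G\Big(\frac A{A+B}\Big)+G\Big(\frac B{A+B}\Big)\le\mathbb E\frac A{A+B}+\mathbb E\frac B{A+B}=1,$$

with strict inequality unless $A/(A+B)$ is constant. □

## 3 SHELF

Fix strictly proper rules $R=(R_1,\dots,R_m)$. The mechanism $M_R$ gives forecaster $i$ a point on event $k$ with probability $R_k(y_{i,k},x_k)$, independently for all $i$ and $k$. The largest total wins, and ties are broken uniformly. Equivalently, an independent uniform number from $[0,1]$ is added to each total. SHELF is the case $R_k(y,x)=1-(y-x)^2$.

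If $n=2$ and $m=1$, forecaster 1 wins with probability $\frac12+\frac12\big(R_1(y_1,x)-R_1(y_2,x)\big)$. This is ELF, and every rule is truthful. **Throughout this section we assume $(n,m)\ne(2,1)$.**

### 3.1 Truthfulness in dominant strategies

Consider SHELF with one event and three forecasters who all believe $\frac34$. A point raises one's probability of winning by $\frac23$, $\frac12$ or $\frac13$ when zero, one or two rivals score. If each rival scores with probability $u$, a point is therefore worth $(2-u)/3$. Honest rivals have $u=\frac{15}{16}$ if the event occurs and $u=\frac7{16}$ otherwise. The two outcomes are thus reweighted in the ratio $17:25$, and the best report is $\frac{51}{76}\approx0.67$.

The next lemma shows that adding events or forecasters never removes this effect. Fix an event $k$, and define the **background** as follows. On each event $l\ne k$, everyone believes and reports $\pi_l$. There is one exception: if $n=2$, then on one event $l'\ne k$, forecaster 1 believes and reports some $z_0\ne\pi_{l'}$.

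**Lemma 9.** *Suppose the other events are as in the background, and forecaster 1 has a belief $p$ in the interior of $I_k$. Suppose that, from her point of view, the rivals score on event $k$ independently, each with probability $u_x$ when $X_k=x$. If reporting $p$ is optimal for her, then $u_0=u_1$.*

*Proof:* Let $\psi(u)$ be the amount by which a point on event $k$ raises her probability of winning, when each rival scores on it with probability $u$. If she reports $y$, she wins with probability

$$\text{constant}+p\,\psi(u_1)R_k(y,1)+(1-p)\,\psi(u_0)R_k(y,0). \tag{2}$$

We first show that $\psi$ is positive and strictly monotone on $[0,1]$.

*Case $n\ge3$.* Condition on the other outcomes. The totals from the other events, with the uniform tiebreakers added, are i.i.d. with a continuous, piecewise linear distribution function $F$. Put $g(t)=F(t)-F(t-1)$, which has compact support. A rival's final total has distribution function $F_u=F-ug$. Forecaster 1's has distribution function $F_1$ with the point and $F_0$ without it. Integrating by parts,

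$$\psi(u)=-\int F_u^{\,n-1}g'\,dt=\int g\;d(F_u^{\,n-1}),$$

$$\psi'(u)=(n-1)\int F_u^{\,n-2}g\,g'\,dt=-\frac{n-1}2\int g^2\,d(F_u^{\,n-2}).$$

Wherever $F_u$ has positive density, $g$ is positive. Hence $\psi>0$ and $\psi'<0$. Both inequalities survive averaging over the other outcomes.

*Case $n=2$.* Let $D$ be her lead in points on the other events. Then

$$\psi(u)=\tfrac12\big[P(D=0)+(1-u)P(D=-1)+uP(D=1)\big].$$

Write $D=D'+d$, where $d\in\{-1,0,1\}$ is her lead on event $l'$ and is independent of $D'$. Strict properness at $z_0$ gives $\mathbb E d>0$. Strict properness at $\pi_{l'}$ gives an outcome on which the rival's score is higher, so $P(d=-1)>0$.

Given the outcomes, $D'$ is a difference of two i.i.d. bounded integer variables, say with masses $r_t$. So $D'$ is symmetric, and $P(D'=0)-P(D'=2)$ is an average of the positive numbers $\frac12\sum_t(r_t-r_{t+2})^2$. It follows that $P(D=-1)\ge P(D'=0)P(d=-1)>0$ and

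$$P(D=1)-P(D=-1)=\mathbb E d\cdot\big(P(D'=0)-P(D'=2)\big)>0.$$

So $\psi$ is positive and strictly increasing.

Now suppose $u_0\ne u_1$. Up to a positive affine transformation, (2) is then the expected score under some probability $p'\ne p$. Choose $y\in I_k$ strictly between $p$ and $p'$. The expected score of $y$ minus that of $p$ is an affine function of the event's probability. It is negative at $p$ and positive at $y$, so it is positive at $p'$. Thus reporting $p$ is not optimal. □

**Theorem 10.** *No strictly proper rules make $M_R$ truthful in dominant strategies.*

*Proof:* Suppose $M_R$ is truthful, and let every rival report $z$ on event $k$. Lemma 9 gives $R_k(z,0)=R_k(z,1)$ for all $z\in I_k$. Expected scores then do not depend on the belief, contradicting strict properness. □

### 3.2 Bayesian truthfulness

A Bayesian forecaster does not know her rivals' reports, so $u_0=u_1$ only has to hold on average over their signals. This leaves room for exactly one rule.

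**Theorem 11.** *$M_R$ is Bayesian truthful if and only if, for every $k$, there are constants $\alpha_k$ and $\beta_k>0$ with $R_k=\alpha_k-\beta_k\ell_k$.*

*Proof:* Suppose the rules have this form and $i$'s rivals are honest. By Corollary 7, given $X$, their points are independent with means $\alpha_k-\beta_kH_{j,k}$, which do not depend on $X$. Their points are therefore independent of $i$'s beliefs, reports and points. Given $p_i$ and $y_i$, her own points are independent, and their means are her expected scores. Her probability of winning is nondecreasing in each mean, and honesty maximizes all of them.

Conversely, suppose $M_R$ is Bayesian truthful, and fix $k$. On event $k$, let forecaster 1 be uninformed, so that her belief is always $\pi$. Give each rival the same arbitrary belief distribution $\mu$ with mean $\pi$. On the other events let everyone be uninformed, except that if $n=2$, we give forecaster 1 a two-point belief distribution on $l'$ with an atom at $z_0$. The background occurs with positive probability, so honesty must be optimal there. Lemma 9 gives

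$$\int\varphi\,d\mu=0,\qquad\text{where }\varphi(p)=w(p,1)R_k(p,1)-w(p,0)R_k(p,0).$$

Taking $\mu$ to be the point mass at $\pi$ gives $\varphi(\pi)=0$. Taking it to be supported on two points $z<\pi<z'$ gives $\varphi(z)/(z-\pi)=\varphi(z')/(z'-\pi)$. So $\varphi(p)$ is a multiple of $p-\pi$. Since

$$w(p,1)-w(p,0)=\frac{p-\pi}{\pi(1-\pi)},$$

there is a constant $\alpha$ such that $L=\alpha-R_k$ satisfies

$$w(p,1)L(p,1)=w(p,0)L(p,0)=:K(p)\qquad\text{for all }p\in I_k.$$

Averaging these two expressions with weights $\pi$ and $1-\pi$, and then using properness,

$$K(p)=pL(p,1)+(1-p)L(p,0)=\min_{y\in I_k}\big[pL(y,1)+(1-p)L(y,0)\big].$$

As a minimum of affine functions with slopes in $[-1,1]$, $K$ is Lipschitz. At any interior point where it is differentiable, its derivative is the slope of the minimizing function:

$$K'(p)=L(p,1)-L(p,0)=K(p)\Big(\frac\pi p-\frac{1-\pi}{1-p}\Big)=K(p)\frac{h'(p)}{h(p)}.$$

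So $K/h$ is Lipschitz on $I_k$ with derivative zero almost everywhere, and equals a constant $\beta$. By (1), $L=K/w=\beta h/w=\beta\ell$. Strict properness forces $\beta>0$. □

None of the model's three assumptions can be dropped for $M_R$.

1. *Bounded beliefs.* A rule that worked on all of $(0,1)$ would equal $\alpha-\beta\ell$ on every closed interval around $\pi$, and so would be unbounded.
2. *Known base rates.* No rule works for two base rates $\pi\ne\pi'$, because $1$, $e^{\pi t}$ and $e^{\pi't}$ are linearly independent functions of $t=\operatorname{logit}y$.
3. *Conditional independence.* If everyone shared a signal with two possible interior posteriors, Lemma 9 would force $R_k(z,0)=R_k(z,1)$ at both. This contradicts strict properness.

The lotteries are needed too. Suppose we sum the scores themselves, with $n\ge3$ uninformed forecasters. Honest reports tie. Under any strictly proper rule, moving one report toward a most likely outcome wins with probability at least $\frac12>\frac1n$.

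## 4 Exponential SHELF

Choose $\lambda>0$ so that $\lambda\ell_k\le1$ on $I_k\times\{0,1\}$ for all $k$. Since $\ell_k$ exceeds 1 somewhere, $\lambda<1$. For example, if the base rates are $\frac12$ and forecasts lie between 1% and 99%, we may take $\lambda=\frac1{10}$. **Exponential SHELF**, written $M_{\exp}$, is $M_R$ with

$$R_k=1-\lambda\ell_k.$$

It will be easier to count missed points. Let $Z_{i,k}=1$ if $i$ misses the point on event $k$, and let $T_i=\sum_kZ_{i,k}$. The winner has the smallest $N_i=T_i+U_i$, where the tiebreakers $U_i$ are i.i.d. uniform on $[0,1]$. In Section 4.1 we use only that the $U_i$ are i.i.d., with a density that is positive on some open interval and zero elsewhere.

By Corollary 7, given any outcome vector, an honest forecaster's misses are independent with means

$$q_{i,k}=\lambda H_{i,k}\in(0,1).$$

### 4.1 Truthfulness

Theorem 11 leaves open whether there are other equilibria. Once rivals misreport, their points depend on the outcomes again. They might, for instance, bet on opposite outcomes so that one of them always does well. Our main result is that no such scheme works. Let $v_i$ be $i$'s probability of winning when everyone is honest.

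**Theorem 12.** *In every environment, an honest forecaster $i$ wins $M_{\exp}$ with probability at least $v_i$, whatever strategies the others use. The inequality is strict if any of them is not honest.*

A dishonest rival can improve her results on some outcomes at the expense of others. The key lemma says that she cannot improve them in geometric mean. Its proof applies Lemma 8 one coordinate at a time, much as reverse hypercontractivity is tensorized [Borell, 1982]. The difficulty is that each report may depend on all the signals.

**Lemma 13.** *Let $Z\in\{0,1\}^m$ be the misses of a forecaster using any strategy. Let $f:\{0,1\}^m\to[0,\infty)$ be nondecreasing in each coordinate, and let $\bar f$ be the value of $\mathbb E f(Z)$ when she is honest. Then $\Phi(x)=\mathbb E[f(Z)\mid X=x]$ satisfies $G(\Phi)\ge\bar f$.*

*Proof:* We use induction on $m$, the case $m=0$ being trivial. Write $x=(x',\xi)$, $Z=(Z',Z_m)$, and $f_s=f(\cdot,s)$ for $s=0,1$. Let $\pi,w,h,\ell,\mu,q$ refer to this forecaster and event $m$. Then $\bar f=(1-q)\bar f_0+q\bar f_1$.

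Let $\mathbb E_{x',p}$ denote expectation in the following experiment. Draw her first $m-1$ beliefs given $x'$, set her last belief to $p$, apply her strategy to get $y$, and draw $Z'$ using the outcomes $x'$. This experiment does not involve $\xi$.

For any distribution $\nu$ on $I_m$, she could privately draw $p\sim\nu$, apply her strategy, and discard the last report. That is a strategy for $m-1$ events. With $G'$ the geometric mean over $x'$, the induction hypothesis therefore gives

$$G'\Big(\int\mathbb E_{x',p}[f_s(Z')]\,\nu(dp)\Big)\ge\bar f_s\qquad\text{for all }\nu\text{ and }s=0,1. \tag{3}$$

Put $\tau=\operatorname{logit}y_m-\operatorname{logit}p$, and abbreviate $f_s(Z')$ to $f_s$. Then

$$\Phi(x',\xi)=\int w(p,\xi)\,\mathbb E_{x',p}\big[f_0+(f_1-f_0)\,\lambda\ell(y_m,\xi)\big]\,\mu(dp).$$

By (1), we can split this as $\Phi=A+B$, where

$$\begin{aligned}
A(x',\xi)&=\int\big(w(p,\xi)-\lambda h(p)\big)\,\mathbb E_{x',p}[f_0]\,\mu(dp),\\
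B(x',\xi)&=\int\lambda h(p)\,\mathbb E_{x',p}\big[f_0+(f_1-f_0)\,e^{(\pi-\xi)\tau}\big]\,\mu(dp).
\end{aligned}$$

For $A$, we take the geometric mean over $x'$ first. The weight $w(p,\xi)-\lambda h(p)=w(p,\xi)(1-\lambda\ell(p,\xi))$ is nonnegative, and its integral against $\mu$ is $1-q$. So (3) gives $G'(A(\cdot,\xi))\ge(1-q)\bar f_0$ for each $\xi$. Hence $G(A)\ge(1-q)\bar f_0$.

For $B$, we take the geometric mean over $\xi$ first. Fix $x'$ and let

$$\Gamma(t)=\int\lambda h(p)\,\mathbb E_{x',p}\big[f_0+(f_1-f_0)\,e^{t\tau}\big]\,\mu(dp).$$

Since $f_1\ge f_0\ge0$, this is a nonnegative mixture of exponentials in $t$. Hölder's inequality and the identity $\pi(\pi-1)+(1-\pi)\pi=0$ give

$$B(x',1)^\pi B(x',0)^{1-\pi}=\Gamma(\pi-1)^\pi\,\Gamma(\pi)^{1-\pi}\ge\Gamma(0)=\int\lambda h(p)\,\mathbb E_{x',p}[f_1]\,\mu(dp).$$

The weight $\lambda h$ has integral $q$, so (3) gives $G(B)\ge q\bar f_1$.

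By Lemma 8, $G(\Phi)\ge G(A)+G(B)\ge\bar f$. □

*Proof of Theorem 12:* For $c\in\mathbb R$, let $f^c(z)=P(\sum_kz_k+U_1>c)$. This function is nonnegative and nondecreasing. For each rival $j$, let

$$\Phi_j^c(x)=P(N_j>c\mid X=x)=\mathbb E[f^c(Z_j)\mid X=x],$$

and let $\bar f_j^c$ be its value when $j$ is honest.

Given $X$, the variables $N_1,\dots,N_n$ are independent. Since $i$ is honest, the distribution $\rho$ of $N_i$ does not depend on $X$. Therefore

$$\begin{aligned}
P(i\text{ wins})&=\int\mathbb E\prod_{j\ne i}\Phi_j^c(X)\,\rho(dc)\\
&\ge\int\prod_{j\ne i}G(\Phi_j^c)\,\rho(dc)\\
&\ge\int\prod_{j\ne i}\bar f_j^c\,\rho(dc)=v_i.
\end{aligned}\tag{4}$$

The first inequality compares arithmetic and geometric means, and the second is Lemma 13.

For strictness, suppose $j$ is not honest. Let $\Psi(x)=P(Z_j\ne0\mid X=x)$, whose value under honesty is $\bar\Psi=1-\prod_k(1-q_{j,k})$. We claim that for any $b_0,b_1>0$,

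$$G(b_0+b_1\Psi)>b_0+b_1\bar\Psi. \tag{5}$$

If $\Psi$ is not constant, (5) follows from the strict case of Lemma 8 together with $G(\Psi)\ge\bar\Psi$, which holds by Lemma 13.

If $\Psi$ is constant, it equals $P(Z_j\ne0)$. Given $p_j$ and $y_j$, the probability of no misses is

$$\prod_k\Big(1-\lambda\big[p_{j,k}\,\ell_k(y_{j,k},1)+(1-p_{j,k})\,\ell_k(y_{j,k},0)\big]\Big).$$

By Lemma 6, this is at most the positive number $\prod_k(1-\lambda h_k(p_{j,k}))$, with equality only if $y_j=p_j$. Taking expectations gives $\Psi>\bar\Psi$, so (5) holds again.

Now let $c$ lie in the open interval where the tiebreaker's density is positive. These $c$ have positive $\rho$-measure, because $P(T_i=0)>0$. Both $b_0=P(U_1>c)$ and $b_1=P(c-1<U_1\le c)$ are positive, and

$$f^c(z)=b_0+b_1\mathbb 1(z\ne0)+r(z)$$

with $r$ nonnegative and nondecreasing. Combining Lemma 8, inequality (5), and Lemma 13 applied to $r$, we get $G(\Phi_j^c)>\bar f_j^c$. Every other factor in the last line of (4) is at least $b_0>0$, so (4) is strict. □

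The guaranteed probabilities $v_i$ add up to 1, which leaves nothing for a manipulator to gain. Below, a coalition may coordinate its strategies in advance and share the prize, but each member sees only her own signals.

**Corollary 14.** *In every environment, honesty is the unique equilibrium of $M_{\exp}$. Moreover, if a proper subset of the forecasters deviates from honesty while the rest remain honest, its total probability of winning strictly decreases.*

*Proof:* If a proper subset $S$ deviates, each $i\notin S$ wins with probability greater than $v_i$. So $S$ wins with probability less than $\sum_{i\in S}v_i$. Taking $|S|=1$ shows that honesty is an equilibrium.

Now take any profile in which some $j$ is not honest. Let $v_i'$ be $i$'s probability of winning if she alone switches to honesty. Theorem 12 gives $v_i'\ge v_i$, strictly for $i\ne j$. So $\sum_iv_i'>1$, while the current probabilities of winning sum to 1. Someone strictly gains by switching. □

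### 4.2 Efficiency

**Theorem 15.** *Suppose $i^*$ is best with gap $\epsilon$, and*

$$m\ge\frac4{\lambda\epsilon^2}\ln\frac{n-1}\delta.$$

*Then $i^*$ wins with probability at least $1-\delta$ in the unique equilibrium of $M_{\exp}$. The same holds in any profile in which she is honest.*

*Proof:* By Theorem 12, we may assume everyone is honest, so all the misses are independent. Let $H_j=1-a_j\in(0,1]$, so that $\mathbb E T_j=\lambda mH_j$. Define $\eta>0$ by $e^{-\eta}=1-\epsilon/2$. For $j\ne i^*$, the bound $1+t\le e^t$ gives

$$\begin{aligned}
\mathbb E\,e^{\eta(T_{i^*}-T_j)}&\le\exp\Big(\lambda m\big[(e^\eta-1)H_{i^*}-(1-e^{-\eta})H_j\big]\Big)\\
&=\exp\Big(-\frac{\lambda m\epsilon}2\,(H_j-e^\eta H_{i^*})\Big).
\end{aligned}$$

Since $H_{i^*}\le H_j-\epsilon\le1-\epsilon$, we have

$$H_j-e^\eta H_{i^*}\ge\epsilon-(e^\eta-1)(1-\epsilon)\ge\frac\epsilon2.$$

Hence

$$\mathbb E\,e^{\eta(T_{i^*}-T_j)}\le e^{-\lambda m\epsilon^2/4}\le\frac\delta{n-1}. \tag{6}$$

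Forecaster $j$ can win only if $T_j\le T_{i^*}$, so (6) bounds her probability of winning. Summing over $j$ finishes the proof. □

By comparison, ELF gives any one forecaster each point with probability at most $2/n$. If $m\le n/4$, then in every environment the best forecaster finishes with no points at least half the time. The exponential improvement is therefore not a product of the model alone.

A standard information argument shows that the dependence on $n$ and $\epsilon$ cannot be improved, even if incentives are ignored.

**Theorem 16.** *Let $\pi_k=\frac12$ and $I_k=[0.1,0.9]$, so that we may take $\lambda=\frac13$, and let $\epsilon\le\frac15$. Suppose a mechanism, given honest reports, selects any forecaster who is best with gap $\epsilon$ with probability at least $1-\delta$. Then*

$$m\ge\frac{(1-\delta)\ln n-\ln2}{25\epsilon^2}.$$

*Proof:* On each event, let forecaster $j$ be informed with probability $\gamma_j$. If informed, she believes $0.1$ or $0.9$ with equal probability, and otherwise she believes $\frac12$. Since $h(0.1)=h(0.9)=0.6$, we have $a_j=0.4\gamma_j$.

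Let $P_0$ be the environment with all $\gamma_j=\frac12$. Some $i$ wins with probability at most $1/n$ under $P_0$. Let $P_i$ raise $\gamma_i$ to $\frac12+\frac52\epsilon$, which makes $i$ best with gap $\epsilon$. The two environments differ only in the $m$ coins that decide when $i$ is informed. By data processing and the $\chi^2$ bound on relative entropy,

$$(1-\delta)\ln n-\ln2\le\mathrm{KL}(P_i\,\|\,P_0)\le4m\big(\tfrac52\epsilon\big)^2=25m\epsilon^2.\qquad\square$$

Exponential and quadratic accuracy can rank incomparable signals differently, but they agree when one forecaster is simply better informed. Suppose all $\pi_k=\frac12$, and each $\mu_{i^*,k}$ is a mean-preserving spread of every $\mu_{j,k}$. Here $h(p)=2\sqrt{p(1-p)}$ has $h''\le-4$, so $h(p)-2p(1-p)$ is concave. Since $p(1-p)$ is the expected quadratic loss of an honest report, Jensen's inequality shows that our gap is at least twice the gap in expected quadratic score. In this case Theorem 15 also selects the quadratically best forecaster, with $\epsilon$ twice her quadratic gap.

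## 5 Smoothed exponential SHELF

An organizer may doubt that her forecasters fit the model. She can protect herself by changing only the tiebreaker. For $\eta>0$, let $M_\eta$ draw the same points as $M_{\exp}$ and select $i$ with probability

$$\frac{e^{-\eta T_i}}{\sum_je^{-\eta T_j}}.$$

This is the multiplicative weights rule of Frongillo et al. [2021], applied to the random points in place of the quadratic scores. Part (c) below adapts their argument for approximate truthfulness. It concerns the dominant-strategy setting of Definition 2, and assumes nothing about where beliefs come from.

**Theorem 17.**

*(a) For every $\eta>0$, Theorem 12 and Corollary 14 hold for $M_\eta$.*

*(b) If $e^{-\eta}=1-\epsilon/2$, then Theorem 15 holds for $M_\eta$.*

*(c) For any belief vector $p_i$, every report with $|\operatorname{logit}y_{i,k}-\operatorname{logit}p_{i,k}|>\eta$ for some $k$ is strictly dominated. In particular, undominated reports satisfy $|y_{i,k}-p_{i,k}|\le\eta/4$ for all $k$.*

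*Proof:* (a) By the Gumbel-max identity, $M_\eta$ selects the smallest $T_i+U_i$, where the $-\eta U_i$ are independent standard Gumbel variables. Their density is positive on $\mathbb R$, so Section 4.1 applies.

(b) Given the totals, $j$ wins with probability at most $e^{\eta(T_{i^*}-T_j)}$. Now apply (6) and part (a).

(c) Fix the rivals' reports, $i$'s other reports, and the outcomes and points on all events except $k$. Let $s=\exp(-\eta\sum_{l\ne k}Z_{i,l})$ and $W=\sum_{j\ne i}e^{-\eta T_j}$. A point on event $k$ raises $i$'s probability of winning by

$$\Delta(W)=\frac s{s+W}-\frac{se^{-\eta}}{se^{-\eta}+W}=\frac{(1-e^{-\eta})\,sW}{(s+W)(se^{-\eta}+W)}>0.$$

The derivative of $\ln\Delta$ with respect to $\ln W$ lies in $(-1,1)$. As the rivals' points on event $k$ vary, $\ln W$ stays in an interval of length $\eta$. So the numbers $\psi_x=\mathbb E[\Delta(W)\mid X_k=x]$ satisfy $|\ln(\psi_1/\psi_0)|\le\eta$.

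With $p=p_{i,k}$, a report $y$ wins with probability

$$\text{constant}-\lambda\big[p\,\psi_1\,\ell_k(y,1)+(1-p)\,\psi_0\,\ell_k(y,0)\big].$$

By Lemma 6, this expression strictly increases up to $\operatorname{logit}y=\operatorname{logit}p+\ln(\psi_1/\psi_0)$ and strictly decreases afterwards. So if $\operatorname{logit}y$ is more than $\eta$ away from $\operatorname{logit}p$, moving it toward $\operatorname{logit}p$ until the distance is $\eta$ is a strict improvement. The new report lies in $I_k$ and does not depend on anything we fixed, so it strictly dominates the old one. The last claim follows because the inverse of $\operatorname{logit}$ is $\frac14$-Lipschitz. □
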